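# The Value of a Type Census: How Far Privacy Contract Menus Can Be Improved When Users Drop Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** The REAP mechanism of Zhang, He, Chen and Zhang buys locally private data through a menu of contracts. Its designer has a *census*: it knows how many users have each privacy preference, but not who they are. An exact census allows much better mechanisms than menus. We determine how much of this advantage remains, in REAP's cost and accuracy model, when $r\ge2$ unknown users out of $N$ drop out. Let $\kappa$ be the ratio of the largest preference to the smallest. For every census, no ex-post incentive compatible and individually rational mechanism with the same budget lowers the error of the best menu, in the worst case over drop-outs, by more than a fraction $O(\log(2\kappa)\log^2 r/r+(\kappa^2r/N)^{1/3})$. Conversely, take at least $r$ equally frequent types at the quantiles of a fixed smooth regular distribution, with $r$ large and $N\ge r^2$. We construct a dominant-strategy mechanism that gains a fraction $\Omega(\log^2r/r)$, whoever drops out. For these censuses the optimal gain is therefore $\Theta(\log^2r/r)$ once $N\ge r^4$. With uniformly random drop-outs and an expected budget, the gain is instead $\Theta(r^{-2/3})$ in the limit of continuous types.

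## I. Introduction

In privacy-aware crowdsensing, a fusion center (FC) pays participatory users (PUs) for noisy reports. Less noise costs a PU more privacy, at a rate that only the PU knows, called its type. REAP [1] handles this by broadcasting a menu of privacy-payment pairs. It then measures the accuracy lost relative to an FC that knows every PU's type.

The menu in [1] is computed from the exact number of PUs of each type. With that information, FC can avoid the loss entirely. It subtracts the other PUs' reports from the census, and the one remaining entry is the type of the PU at hand. This idea goes back to Piketty [2]. In REAP's model it can reduce the error by a factor approaching the number of PUs.

However, some surveyed users will not take part in the sensing task. If $r$ of them drop out, the subtraction leaves $r+1$ entries, and the PU's type is hidden among $r$ decoys. We ask how far FC can still improve on the menu.

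There are two difficulties. A lower bound needs drop-outs that hide all remaining PUs at once, and random drop-outs do this poorly. A mechanism must extract useful information from the $r+1$ entries even when $r$ of them are adversarial. We reduce both tasks to guessing a threshold that lies above a hidden point, and solve that problem up to a constant factor.

Our contributions are as follows.

1. For every census of $N$ users with type ratio $\kappa$, we bound the worst-case gain of all ex-post incentive compatible, individually rational and budget feasible mechanisms by $O(\log(2\kappa)\log^2r/r+(\kappa^2r/N)^{1/3})$ (Theorem 4).
2. For regular censuses with at least $r$ types, large $r$ and $N\ge r^2$, we give a dominant-strategy mechanism with gain $\Omega(\log^2r/r)$ (Theorem 6). The two bounds match when $N\ge r^4$.
3. For uniformly random drop-outs and an expected budget, we find the exact optimum. For regular censuses in the limit of continuous types, its gain is $\Theta(r^{-2/3})$ (Theorem 7).

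Section II reviews earlier work and Section III gives the model. Section IV presents the two worst-case bounds, Section V treats random drop-outs, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

The purchase of differential privacy was introduced by Ghosh and Roth [3]. Later work optimizes data acquisition for independently drawn costs [4], [5], or competes with the best menu for a known set of costs [6]. These results do not bound what can be gained from knowing the realized counts.

Two extreme cases are understood in economics. Exact counts permit first-best outcomes [2], [7], [8], in the spirit of Crémer and McLean [9]. The mechanism of [7] also tolerates small perturbations, but it relies on iterated dominance rather than dominant strategies. With independent types, Bierbrauer [10] shows in a taxation model that menus are optimal. Jackson and Kremer [11] show that robust implementation in large economies requires asymptotic envy-freeness. We know of no earlier rate, in terms of the number of errors in the census, for the passage between these cases.

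Our tools have several sources. Decomposing a menu into posted prices is standard [12], [13], as is computing an offer from the other agents' reports [14]. Our drop-out distribution adapts the binary tree mechanism [15], [16], with dummy records as one-sided noise (see, e.g., [17]).

The closest technical results are the recent $\Omega(\log^2 n)$ lower bounds for pure differentially private counting on streams of length $n$ [18], [19]. The first uses a randomized search down a tree, and the second a four-ary tree with a telescoping potential. Lemma 5 shares these features, but it needs a different conclusion: an average advantage on a single random point, against every set of decoys of a given size. We prove it directly.

## III. System Model

### A. System Overview

FC knows a census $0<\theta_1\le\dots\le\theta_N$. Let $\Theta$ be its set of values, $F$ its distribution function, and $\kappa=\theta_N/\theta_1$. An unknown set of $r$ entries drops out, leaving $n=N-r$ PUs. A profile of $n$ types is *consistent* if it is a sub-multiset of the census.

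Costs and accuracy are those of [1]. A PU of type $\theta$ with contract $(\epsilon,p)$ reports its datum with $\epsilon$-differentially private Laplace noise and has utility $p-\theta\epsilon$. FC averages the reports. For data range $\gamma$ and confidence level $\delta$, its error is

$$\alpha=\frac{\sqrt2\,\gamma}{n\sqrt{1-\delta}}\Big(\sum_{i=1}^n\epsilon_i^{-2}\Big)^{1/2}.$$

**Definition 1 (Admissible mechanism).** A mechanism maps each profile of reported types to contracts $(\epsilon_i,p_i)$. It is *admissible* if, at every consistent profile,

- $\epsilon_i>0$ for all $i$, and $\sum_ip_i\le B$;
- every truthful PU has nonnegative utility (individual rationality, IR);
- no PU gains by a unilateral misreport that leads to another consistent profile (ex-post incentive compatibility, IC).

This IC requirement is weaker than truthfulness in dominant strategies.

### B. The Menu Benchmark

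**Definition 2 (Menu).** A *menu* on a finite set $S$ of types consists of contracts $(\epsilon(\theta),p(\theta))$ with $\epsilon(\theta)>0$ and

$$p(\theta)-\theta\epsilon(\theta)\ge\max\{0,\;p(\theta')-\theta\epsilon(\theta')\}\qquad\text{for all }\theta,\theta'\in S.$$

Let $\alpha_I$ be the error of the best menu for the full census under budget $B$. This is the optimum of the incomplete-information problem, Problem 3 of [1].

To describe it, let $c_v(t,\theta)$ equal $t$ if $\theta\le t$ and $v$ otherwise. This is FC's cost when it offers price $t$ for one unit and loses $v$ on a refusal. Define

$$M(v)=\min_{t\in\Theta\cup\{0\}}\big[tF(t)+v(1-F(t))\big],\qquad d\omega=\tfrac29v^{-4/3}dv,\qquad \Phi=\Phi(F)=\int_0^\infty M\,d\omega .$$

We will often use the identity

$$\int_0^\infty\min(v,y)\,d\omega(v)=y^{2/3}.\tag{1}$$

**Lemma 1.** For every menu on $S$ there are prices $t_v\in S\cup\{0\}$ such that

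$$\tfrac13\big(\epsilon(\theta)^{-2}+2p(\theta)\big)\ge\int_0^\infty c_v(t_v,\theta)\,d\omega(v)\qquad\text{for all }\theta\in S.\tag{2}$$

The minimum of $\mathbb E_F[\epsilon^{-2}+2p]$ over menus on $\Theta$ is $3\Phi$. A minimizer has $\mathbb E_F\,\epsilon^{-2}=\mathbb E_F\,p=\Phi$.

*Proof.* Substitute $y=v^{-1/3}$, which turns $d\omega$ into $\frac23dy$. Write $S=\{s_1<\dots<s_k\}$, with contracts $(\epsilon_j,p_j)$, and put $\epsilon_{k+1}=p_{k+1}=0$. The menu constraints imply that $\epsilon_j$ is nonincreasing and that $p_j\ge p_{j+1}+s_j(\epsilon_j-\epsilon_{j+1})$.

Let $t_v$ be the largest $s_j$ with $\epsilon_j>y$, or $0$ if there is none. Summing the last inequalities gives $p_j\ge\int_0^{\epsilon_j}t_v\,dy$. Also $\epsilon_j^{-2}=2\int_{\epsilon_j}^\infty v\,dy$, and $s_j\le t_v$ exactly when $y<\epsilon_j$. This proves (2), and hence the lower bound $3\Phi$.

Conversely, let $t_v$ be the largest minimizer in the definition of $M(v)$. It is nondecreasing in $v$, equals $0$ for small $v$, and equals $\theta_N$ for large $v$. Put

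$$\epsilon(\theta)=\int\mathbf 1[\theta\le t_v]\,dy,\qquad p(\theta)=\int t_v\mathbf 1[\theta\le t_v]\,dy.$$

This mixture of posted prices is a menu, and it gives equality in (2). Finally, multiplying all contracts by one positive factor yields another menu. Optimality of the factor $1$ gives $\mathbb E_F\,\epsilon^{-2}=\mathbb E_F\,p$. ∎

The same scaling shows that ratios of optimal errors do not depend on $B$. We therefore set $B=N\Phi$, so that the minimizer in Lemma 1 attains $\alpha_I$. For any outcome with $n$ PUs, write

$$A=\frac1N\sum_{i=1}^n\epsilon_i^{-2},\qquad P=\frac1N\sum_{i=1}^np_i .$$

The budget constraint becomes $P\le\Phi$, and

$$\frac{\alpha}{\alpha_I}=\frac Nn\sqrt{\frac A\Phi}.\tag{3}$$

## IV. Incentive Mechanism Design with a Census

### A. Problem Formulation

**Problem 1.** Find $\alpha_r$, the infimum over admissible mechanisms of the largest error at a consistent profile.

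We call $1-\alpha_r/\alpha_I$ the *gain*. The *residual* of a PU is the multiset $H$ of $r+1$ types left after the other PUs' reports are removed from the census.

**Lemma 2.** It suffices to consider mechanisms that assign to each residual $H$ a menu on the types in $H$, and give each PU the item for its report.

*Proof.* Average the mechanism over all relabelings of the PUs. The constraints are linear and $\sum_i\epsilon_i^{-2}$ is convex, so the average is admissible and no worse. A PU's contract now depends only on its report and on $H$. The reports that keep the profile consistent are exactly the types in $H$, so IC and IR are the menu constraints on these types. ∎

**Observation 1.** For $r=0$ the IC constraints are vacuous, and Problem 1 is the complete-information problem of [1]. This is the phenomenon of [2]. The solution in [1] gives $\alpha_I/\alpha_0=(\Phi/\mathbb E_F\theta^{2/3})^{3/2}$. Take $N-1$ users of type $1$ and one of type $\kappa$. Then $0\le M(v)-\min(\kappa,v/N)\le\min(v,1)$, so (1) gives $\Phi=\kappa^{2/3}N^{-1/3}+O(1)$. Hence $\alpha_I/\alpha_0\to N$ as $\kappa\to\infty$.

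### B. A Lower Bound for Every Census

We represent a random PU by its quantile $X$, uniform on $(0,1]$, and the drop-outs by a multiset $\Pi$ independent of $X$. FC sees the unlabeled multiset $W=\Pi+X$.

A *layer* of $m$ points on $D$ disjoint cells is drawn as follows. Choose $z$ uniformly among the nonnegative integer vectors of length $D$ with sum $m$. Then place $z_i$ independent uniform points in cell $i$.

**Definition 3 (Cover).** Let $U=(1-u,1]$ and $2^{\ell-1}\ge m+1$. An *$(\ell,m)$-cover* of $U$ is the union of $\ell$ independent layers of $m$ points each. The first $\ell-1$ layers use the partitions of $U$ into $2,4,\dots,2^{\ell-1}$ equal intervals. The last uses the two cells $U$ and $(0,1]\setminus U$, or just $U$ if $u=1$.

The subscript $U$ below denotes conditioning on $X\in U$.

**Lemma 3.** Let $\Pi$ consist of an $(\ell,m)$-cover of $U$ and any further points independent of it. Put $\eta=\ell/(m+1)$. Then:

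(a) the laws of $W$ under $\Pr$ and $\Pr_U$ are within total variation distance $\eta$;

(b) $\mathbb E_U\sup_x\big[\Pr_U(X\le x\mid W)-\Pr_U(X\le x)\big]\le\eta$.

*Proof.* (a) Assume $u<1$. Merge $X$ into the last layer and count the resulting points in $U$. The count is uniform on $\{1,\dots,m+1\}$ if $X\in U$, and on $\{0,\dots,m\}$ otherwise. Given the count, $W$ has the same law in both cases. So the distance is at most $1/(m+1)$.

(b) Condition on $X\in U$. Fix a layer with $D$ equal cells, let $J$ be the cell of $X$, and put $Y=z+e_J$, where $e_J$ is a unit vector. Given $Y$, the multiset $W$ is independent of $J$. By convexity of the maximum,

$$\mathbb E_U\max_i\Pr\nolimits_U(J=i\mid W)\le\sum_y\max_i\Pr\nolimits_U(J=i,Y=y)=\frac{\binom{m+D}{D-1}}{D\binom{m+D-1}{D-1}}\le\frac1D+\frac1{m+1}.$$

Round $x$ up to the finest grid, which changes $\Pr_U(X\le x)$ by at most $2^{1-\ell}\le1/(m+1)$. The resulting initial segment of $U$ is either all of $U$ or a disjoint union of at most one cell from each of the $\ell-1$ partitions. In each partition, the largest excess of posterior over prior is nonnegative and has mean at most $1/(m+1)$. Summing proves (b). ∎

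Using one cover for each dyadic upper tail of the census gives our first main result.

**Theorem 4.** There is an absolute constant $C$ such that, for every census and every $2\le r<N$,

$$\frac{\alpha_r}{\alpha_I}\ge1-C\log(2\kappa)\frac{\log^2r}{r}-3\Big(\frac{\kappa^2r}{N}\Big)^{1/3}.$$

Appendix A contains the proof.

**Observation 2.** For fixed $\kappa$ and large $N$, the number of drop-outs needed to make the menu nearly optimal depends neither on $N$ nor on the number of types.

### C. A Matching Mechanism

The factor $\log^2r$ comes from using $\log r$ layers, each with a $1/\log r$ share of the points. The next lemma shows that no other arrangement of decoys avoids it.

**Lemma 5.** There is an absolute constant $c_0>0$ with the following property. For every integer $L\ge1$ and every $m\ge L4^L$, there is a randomized rule that maps each finite multiset $W\subset(0,1]$ to a threshold $T(W)\in[0,1]$, a multiple of $4^{-L}$, such that:

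(a) $\mathbb E\,T(W)=\frac12$ for every $W$;

(b) for every fixed $\Pi$ and uniform $X$,

$$\Pr\big(X\le T(\Pi+X)\big)\ge\frac12+c_0\frac{L^2}{m}\mathbf 1[\,|\Pi|\le m\,]-\frac Lm .$$

The rule, given in Appendix B, walks down a four-ary tree. At each node it gains about $L/m$, unless the decoys there are very unbalanced. In that case it drifts toward a child with fewer decoys. Counts cannot become negative, so on average this happens on at most half of the levels.

**Definition 4 (Regular census).** Fix $\theta(\cdot)\in C^2[0,1]$ with $\theta>0$ and $\theta'>0$, whose virtual cost $\varphi(x)=(x\theta(x))'$ has $\varphi'>0$. A *regular census with $k$ types* has $N/k$ users of type $\theta(j/k)$ for each $j=1,\dots,k$.

An example is the uniform distribution $\theta(x)=5+10x$. We identify type $j$ with any point of the cell $((j-1)/k,j/k]$.

For $k\ge r$ and large $r$, set

$$L=\lfloor\tfrac14\log_4r\rfloor,\qquad m=8\sqrt r,\qquad h=\frac{4^L}{k}\Big\lfloor\frac{k}{4^L\sqrt r}\Big\rfloor,\qquad\epsilon^*(x)=\varphi(x)^{-1/3}.$$

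Then $m\ge L4^L$ and $\frac12r^{-1/2}\le h\le r^{-1/2}$. Put $\bar y=h\lfloor1/h\rfloor$ and divide $(0,\bar y]$ into *windows* $I=(y,y+h]$. Let $\Delta_I=\epsilon^*(y)-\epsilon^*(y+h)>0$.

Let $T_I(W)$ be the rule of Lemma 5, rescaled to $I$ and applied to $W\cap I$. Its values are multiples of $1/k$, and it depends on the points only through their cells. Define

$$\epsilon_W(x)=\epsilon^*(\bar y)+\sum_I\Delta_I\Pr\big(x\le T_I(W)\big),$$

$$p_W(x)=\theta(1)\epsilon^*(\bar y)+\sum_I\Delta_I\,\mathbb E\big[\theta(T_I(W))\,\mathbf 1[x\le T_I(W)]\big].$$

This is a mixture of posted prices, so it is a menu on all $k$ types. Put $\tilde P(\Pi)=\int_0^1p_{\Pi+x}(x)\,dx$. The mechanism treats each PU as follows.

- If the other PUs' reports are not a sub-multiset of the census, the PU sends no data and is paid nothing.
- Otherwise, let $H$ be its residual and $x$ its report. It receives the contract $s_H\cdot(\epsilon_H(x),p_H(x))$, where $s_H=\Phi/\max\{\tilde P(\Pi'):\Pi'\subset H,\ |\Pi'|=r\}$.

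**Theorem 6.** For each $\theta(\cdot)$ as in Definition 4, there are $c>0$ and $r_0$ such that the following holds whenever $k\ge r\ge r_0$ and $N\ge r^2$. The mechanism above is truthful in dominant strategies, individually rational, and within budget at every reported profile. At every consistent profile,

$$\frac\alpha{\alpha_I}\le1-c\,\frac{\log^2r}{r}.$$

If moreover $N\ge r^4$, then $1-\alpha_r/\alpha_I=\Theta(\log^2r/r)$, with constants depending only on $\theta(\cdot)$.

Appendix C contains the proof.

### D. Discussion of Scope

Both theorems keep the noise, estimator and error measure of [1], so they isolate what better incentives can achieve. Theorem 4 requires truthfulness at every consistent profile, which any menu provides. It does not cover mechanisms that are truthful only on average over the PUs' beliefs about the drop-outs. The constant $c$ in Theorem 6 is small and has not been optimized. That theorem establishes the rate, and we do not claim a sizable saving in practice.

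## V. Extension to Random Drop-outs

Now suppose that the drop-outs are a uniformly random $r$-subset of the census, and that the PUs are labeled at random. We keep IC and IR, impose the budget only in expectation, and let $\bar\alpha_r$ be the smallest achievable $(\mathbb E\alpha^2)^{1/2}$. Let $F_H$ be the empirical distribution of $r+1$ census entries sampled without replacement.

**Theorem 7.** For every census and $0\le r<N$,

$$\frac{\bar\alpha_r}{\alpha_I}=\sqrt{\frac nN}\,\Big(\frac{\mathbb E\,\Phi(F_H)}{\Phi(F)}\Big)^{3/2}.$$

For regular censuses with fixed $\theta(\cdot)$, we have $\lim_{k\to\infty}(1-\bar\alpha_r/\alpha_I)=\Theta(r^{-2/3})$ as $r\to\infty$.

The proof is in Appendix D. The optimal mechanism runs REAP on each PU's residual, with a common Lagrange multiplier. The exponent is an instance of cube-root asymptotics [20]. It shows that averaging over uniformly random drop-outs could not have proved Theorem 4.

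## VI. Conclusion

An exact census removes REAP's loss from information asymmetry, but under ex-post incentives this advantage is fragile. In a large crowd with a bounded type ratio, $r$ worst-case drop-outs limit the gain over the menu to $O(\log^2r/r)$. For regular censuses with at least $r$ types, a dominant-strategy mechanism attains this order. The leading constant and the optimal dependence on $\kappa$ and $N$ remain open.

## Appendix A: Proof of Theorem 4

Rescale types and payments so that $\theta_1=1$. Then $\min(v,1)\le M(v)\le\min(v,\kappa)$, and $\Phi\ge1$ by (1). Fix a mechanism of the form in Lemma 2.

**Step 1: the decoys.** Put $\ell=\lceil\log_2r\rceil+1$ and $\Lambda=\log_2(2\kappa)$. For $j\ge0$ let

$$U_j=(1-2^{-j},1],\qquad r_j=\frac{r\Lambda}{(\Lambda+j)(\Lambda+j+1)},\qquad m_j=\lfloor r_j/\ell\rfloor .$$

Then $\sum_jr_j=r$ and $m_j+1\le r\le2^{\ell-1}$. Let $\Pi$ be the union of independent $(\ell,m_j)$-covers of the $U_j$, padded with independent uniform points to size exactly $r$. Lemma 3 applies to each $U_j$ with

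$$\eta_j=\frac{\ell}{m_j+1}\le\frac{\ell^2(\Lambda+j+1)^2}{\Lambda r}.\tag{4}$$

**Step 2: from points to drop-outs.** Insert the points of a multiset one at a time into slots $1,\dots,N$. A point $x$ takes the first free slot in cyclic order, starting from $\lceil Nx\rceil$.

The final occupied set $S(\cdot)$ does not depend on the insertion order [21]. Indeed, consider two consecutive points. If their first free slots differ, each takes its own in either order. Otherwise they fill that slot and the next free one in either order.

Let the entries in $S(\Pi)$ drop out. Put $i=\lceil NX\rceil$, and let $\mathcal E$ be the event $i\notin S(\Pi)$, which has probability $1-r/N$. On $\mathcal E$ we have $S(W)=S(\Pi)\cup\{i\}$, so the residual of PU $i$ consists of the types indexed by $S(W)$. For every $W$, let $t_v(W)$ be the prices that Lemma 1 gives for the menu of that residual. Then

$$\tfrac13\mathbb E[A+2P]\ge\int\mathbb E\big[\mathbf 1_{\mathcal E}\,c_v(t_v(W),\theta_i)\big]\,d\omega(v).\tag{5}$$

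**Step 3: one value of $v$.** Write $M=M(v)$, $t=t_v(W)$ and $t'=\min(t,M)$. Take $j=j(v)=\lfloor\log_2(v/M)\rfloor$, $u=2^{-j}$ and $U=U_j$, so that $M\le uv<2M$. Since $\theta_i>t$ exactly when $X>F(t)$,

$$c_v(t,\theta_i)\ge c':=t'+(v-t')\,\mathbf 1[X>F(t),\ X\in U],\qquad0\le c'\le v .$$

Apply Lemma 3(a) to the first term of $c'$ and Lemma 3(b) to the second. This gives

$$\mathbb E\,c'\ge\mathbb E_U\big[t'+(v-t')\min(u,1-F(t))\big]-\eta_jM-\eta_juv .$$

The bracket is always at least $M$:

- If $t\ge M$, then $t'=M$.
- If $t<M$ and $1-F(t)\le u$, the bracket equals $tF(t)+v(1-F(t))\ge M$.
- Otherwise it equals $t'(1-u)+uv\ge M$.

Hence $\mathbb E\,c'\ge(1-3\eta_j)M$. Restricting to $\mathcal E$ loses at most $vr/N$ and leaves a nonnegative quantity. As $M\le\kappa$,

$$\mathbb E[\mathbf 1_{\mathcal E}\,c_v(t,\theta_i)]\ge M-3\eta_{j(v)}M-\min(\kappa,vr/N).\tag{6}$$

**Step 4: integration.** By (1), the last term of (6) integrates to $(\kappa^2r/N)^{1/3}$.

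Next, $j(v)\le\max(0,\log_2v)$. For $v\le\kappa^3$ this gives $\Lambda+j(v)+1\le4\Lambda$. For larger $v$, substitute $v=\kappa^3y$ and use $M\le\kappa$. We obtain

$$\int(\Lambda+j(v)+1)^2M\,d\omega\le16\Lambda^2\Phi+\frac29\int_1^\infty(4\Lambda+\log_2y)^2y^{-4/3}dy=O(\Lambda^2\Phi).$$

Combining this with (4), (5) and (6),

$$\mathbb E[A+2P]\ge3\Phi-O(\Lambda\ell^2/r)\,\Phi-3(\kappa^2r/N)^{1/3}.$$

Since $P\le\Phi$ and $\Phi\ge1$, some set of drop-outs has $A/\Phi\ge1-O(\Lambda\ell^2/r)-3(\kappa^2r/N)^{1/3}$. The theorem follows from (3) and the inequality $\sqrt{1-y}\ge1-y$ on $[0,1]$. ∎

## Appendix B: Proof of Lemma 5

**Step 1: the rule.** Split $(0,1]$ recursively into four equal intervals, down to depth $L$. Let

$$a=(1,-1,-1,1),\qquad b=(-1,3,-3,1),\qquad\psi=\tanh,\qquad w_d=\frac{16m}{L}\,4^{-d}.$$

Then $w_{L-1}\ge64$ and $\sum_{d<L}1/w_d\le1/48$.

A walk starts at the root. At a node of depth $d<L$, let $z\in\mathbb Z^4$ count the points of $W$ in the four children. Put $\xi=\langle a,z\rangle/w_d$ and $\zeta=\langle b,z\rangle/w_d$. The walk moves to child $j$ with probability

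$$q_j(z)=\frac14+\frac1{64}\big[\psi(\xi)(b_j-a_j)-\psi(\zeta)b_j\big].$$

These numbers sum to $1$, and each is at least $1/8$. At a leaf, $T$ is the left or right endpoint with equal probability.

Both $a$ and $b$ are orthogonal to $(1,1,1,1)$ and $(1,2,3,4)$. So the midpoint of the current node is a martingale, and the conditional mean of $T$ given any node is that node's midpoint. This proves (a).

**Step 2: many levels are balanced.** Run the walk on $\Pi$. Let $\xi_d$ be its value of $\xi$ at depth $d$. Let $Y_d$ be $4^d$ times the number of points in its node at depth $d$. Given that node,

$$\mathbb E[Y_{d+1}-Y_d\mid\text{node}]=\frac{w_0}{16}\big[\psi(\xi)\zeta-\psi(\zeta)\zeta-\psi(\xi)\xi\big].$$

For $y\ge0$ we have $y(1-\tanh y)\le2ye^{-2y}\le\frac12$. So the first two terms in the bracket total at most $\frac12$, and the third is at most $\frac12-|\xi|$. Summing over depths,

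$$0\le\mathbb E\,Y_L\le|\Pi|+\frac mL\sum_{d<L}\big(1-\mathbb E|\xi_d|\big).$$

If $|\Pi|\le m$, it follows that $\sum_d\mathbb E|\xi_d|\le2L$. Markov's inequality then gives

$$\sum_{d<L}\Pr(|\xi_d|\le4)\ge L/2.\tag{7}$$

**Step 3: revealing $X$ one level at a time.** Consider the walk that uses the counts of $\Pi+X$ at depths less than $d$, and the counts of $\Pi$ afterwards. Let $\pi_d$ be its probability of $X\le T$. Then $\pi_0=\frac12$ by (a), and $\pi_L$ is the probability in (b).

Walks $d$ and $d+1$ differ only when they reach the depth-$d$ node $V$ that contains $X$. The probability $Q^+(V)$ of reaching it does not depend on the position of $X$ within $V$.

Suppose $X$ is uniform in child $j$ of $V$ and the walk moves to child $i$. Then $X\le T$ has probability $1$ if $i>j$ and $0$ if $i<j$. If $i=j$, the probability is $\frac12$, because the rest of the walk ignores $X$ and has mean at the child's midpoint.

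For a vector $y$ write $\hat y_j=y_j/2+\sum_{i>j}y_i$. With $z$ the counts of $\Pi$ at $V$, we obtain

$$\pi_{d+1}-\pi_d=4^{-d-1}\sum_{V\text{ at depth }d}Q^+(V)\,\Gamma(V),\qquad\Gamma(V)=\sum_{j=1}^4\big[\hat q_j(z+e_j)-\hat q_j(z)\big].\tag{8}$$

**Step 4: the gain at a node.** Direct calculation gives $\hat b=a/2$ and $\hat a=\frac12(-1,-1,1,1)$. With $w=w_d$,

$$64\,\Gamma=\sum_j\big[\psi(\xi+a_j/w)-\psi(\xi)\big](\hat b_j-\hat a_j)-\sum_j\big[\psi(\zeta+b_j/w)-\psi(\zeta)\big]\hat b_j .$$

In the first sum, the terms with $\hat a$ cancel in the pairs $j=1,4$ and $j=2,3$. What remains is $\psi(\xi+1/w)-\psi(\xi-1/w)\ge0$.

In the second sum, the first-order Taylor term vanishes because $\langle a,b\rangle=0$. Since $|\psi''|\le1$, its absolute value is at most $\sum_jb_j^2/(4w^2)=5/w^2$. Therefore

$$64\,\Gamma\ge\frac{2\psi'(5)}{w}\mathbf 1[|\xi|\le4]-\frac5{w^2}.\tag{9}$$

**Step 5: summation.** Let $Q(V)$ be the probability that the walk on $\Pi$ reaches $V$. One extra point changes a transition probability at depth $d$ by at most $13/(64w_d)$, which is a relative change of at most $2/w_d$. Hence $Q/2\le Q^+\le2Q$.

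Substituting (9) into (8) and using $4^dw_d=w_0$,

$$\pi_L-\frac12\ge\frac1{256\,w_0}\Big[\psi'(5)\sum_{d<L}\Pr(|\xi_d|\le4)-10\sum_{d<L}\frac1{w_d}\Big].$$

The subtracted term is less than $1$, and $w_0=16m/L$. Together with (7), this proves (b) with $c_0=\psi'(5)/8192$. ∎

## Appendix C: Proof of Theorem 6

All constants in this appendix depend only on $\theta(\cdot)$. We have $\Delta_I=\Theta(h)$. For $x\in I=(y,y+h]$,

$$\epsilon_W(x)=\epsilon^*(y+h)+\Delta_I\Pr(x\le T_I(W)),$$

and $\epsilon_W(x)=\epsilon^*(\bar y)$ for $x>\bar y$. So $\epsilon_W=\epsilon^*+O(h)$ on $(0,1]$, uniformly in $W$. The quantities $\epsilon_W$, $p_W$, $\tilde P$, $\Phi$ and $s_H$ all lie between positive constants.

**Step 1: incentives and budget.** A PU faces either the null contract or a menu on all $k$ types, and its own report does not affect what it faces. This gives dominant-strategy truthfulness and IR.

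At a consistent profile with drop-outs $\Pi$, a PU of type $x$ has residual $\Pi+x$, so its scale is at most $\Phi/\tilde P(\Pi)$. The unscaled payments total at most $N\tilde P(\Pi)$. Thus FC pays at most $N\Phi=B$.

At an inconsistent profile, some type is reported more than $N/k$ times. Only PUs reporting that type can be paid, and only if there are exactly $N/k+1$ of them. The total is $O(N/k)$, which is less than $B$ for large $r$.

**Step 2: a fixed menu.** Fix the drop-outs $\Pi$. Since $\int_0^T\varphi=T\theta(T)$, we have $\int p_\Pi=\int\varphi\,\epsilon_\Pi$. The function $\epsilon\mapsto\epsilon^{-2}+2\varphi\epsilon$ has its minimum $3\varphi^{2/3}$ at $\epsilon^*$. Hence

$$\int_0^1(\epsilon_\Pi^{-2}+2p_\Pi)\,dx=3\int_0^1\varphi^{2/3}dx+O(h^2)\le3\Phi+O(h^2).\tag{10}$$

The inequality follows from (1), because

$$M(v)=\min_{0\le j\le k}\Big[\int_0^{j/k}\varphi\,dx+v(1-j/k)\Big]\ge\int_0^1\min(v,\varphi)\,dx .$$

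**Step 3: the effect of the PU's own entry.** For $x\in I=(y,y+h]$, replacing $\Pi$ by $\Pi+x$ affects only $T_I$. For $x>\bar y$ it has no effect. Let

$$g(x)=\Pr(x\le T_I(\Pi+x))-\Pr(x\le T_I(\Pi)).$$

The replacement changes $\epsilon(x)$ by $\Delta_Ig(x)$. It therefore changes $\epsilon(x)^{-2}$ by $-2\varphi(y)\Delta_Ig(x)+O(h^2)$. It changes $p(x)$ by $\theta(y)\Delta_Ig(x)+O(h^2)$. Since $\varphi(y)-\theta(y)=y\theta'(y)$, the net change in $\epsilon^{-2}+2p$ is

$$-2y\theta'(y)\,\Delta_I\,g(x)+O(h^2).$$

By both parts of Lemma 5,

$$\int_Ig\,dx\ge h\Big(c_0\frac{L^2}m\mathbf 1[\,|\Pi\cap I|\le m\,]-\frac Lm\Big).$$

At most $r/m\le1/(8h)$ windows contain more than $m$ drop-outs. So for large $r$, at least $1/(4h)$ windows have both $y\ge\frac12$ and $|\Pi\cap I|\le m$. Put $\tilde A(\Pi)=\int_0^1\epsilon_{\Pi+x}(x)^{-2}dx$. Adding the changes to (10) gives

$$\tilde A(\Pi)+2\tilde P(\Pi)\le3\Phi-\Omega\Big(\frac{hL^2}m\Big)+O\Big(\frac{hL}m+h^2\Big)\le3\Phi\Big(1-c_1\frac{\log^2r}r\Big)\tag{11}$$

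for some $c_1>0$ and all large $r$, because $h/m$ and $h^2$ are both $\Theta(1/r)$.

**Step 4: the scale factor.** The term of $p_W$ indexed by $I$ contributes $\Delta_I(y\theta(y)+O(h))$ to $\tilde P(\Pi)$. This contribution depends on $\Pi$ only through $\Pi\cap I$. Replacing one point of $\Pi$ affects at most two windows, so it changes $\tilde P$ by $O(h^2)$. Every PU's scale is therefore at least $(1-O(1/r))\,\Phi/\tilde P(\Pi)$.

By the inequality of arithmetic and geometric means,

$$A\le\big(1+O(\tfrac1r)\big)\frac{\tilde A\tilde P^2}{\Phi^2}\le\frac{1+O(\frac1r)}{\Phi^2}\Big(\frac{\tilde A+2\tilde P}3\Big)^3 .$$

Since $N\ge r^2$, we have $N/n=1+O(1/r)$. Now (11) and (3) give the bound on $\alpha$.

If $N\ge r^4$, the last term in Theorem 4 is $O(1/r)$, because $\kappa\le\theta(1)/\theta(0)$. This gives the final assertion. ∎

## Appendix D: Proof of Theorem 7

**Step 1: the formula.** The averaging in Lemma 2 also applies to the expected objective. Choose a random participant. Its entry and the drop-outs form a uniformly random $(r+1)$-subset $H$ of the census. Given $H$, its entry is uniform in $H$.

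Put $\Psi=\frac nN\mathbb E\,\Phi(F_H)$. Lemma 1 gives $\mathbb E[A+2P]\ge3\Psi$ for every family of residual menus. Applying this to all common rescalings of the family gives $\mathbb EA\cdot(\mathbb EP)^2\ge\Psi^3$.

The menus that minimize in Lemma 1 for each $F_H$ have $\mathbb EA=\mathbb EP=\Psi$, so they give equality. Rescaling them to $\mathbb EP=\Phi$ shows that the optimal $\mathbb EA$ is $\Psi^3/\Phi^2$. Now apply (3).

**Step 2: the limit.** Put $s=r+1$. As $k\to\infty$, the quantiles of $H$ converge in law to $s$ independent uniform points. Let $G$ be their empirical distribution function, and define

$$R(x)=(v-\theta(x))\,x,\qquad R_s(x)=(v-\theta(x))\,G(x).$$

The quantity $\Phi(F_H)$ is a bounded continuous function of the sampled types. Therefore

$$\Phi(F)-\mathbb E\,\Phi(F_H)\to\int f\,d\omega,\qquad f(v)=\mathbb E\max_xR_s(x)-\max_xR(x)\ge0 .$$

For $v\le\theta(0)=\varphi(0)$ we have $f(v)=0$. For $v\ge\varphi(1)$, the quantity $v-\max R$ equals $\theta(1)$, while $v-\max R_s$ is nondecreasing in $v$. So $f(v)\le f(\varphi(1))$ there. Since $\omega([\varphi(0),\infty))$ is finite, it remains to estimate $f$ on $[\varphi(0),\varphi(1)]$.

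On this range, $R$ is maximized at $x_*=\varphi^{-1}(v)$, and $R(x_*)-R(x)=\Theta((x-x_*)^2)$ uniformly in $v$. Put $Z(x)=(R_s-R)(x)-(R_s-R)(x_*)$. Then

$$f(v)=\mathbb E\max_x\big[Z(x)-(R(x_*)-R(x))\big],$$

$$Z(x)=(v-\theta(x))\big[G(x)-G(x_*)-(x-x_*)\big]+(\theta(x_*)-\theta(x))\big[G(x_*)-x_*\big].$$

**Step 3: the upper bound.** Doob's inequality for the martingale $(G(t)-t)/(1-t)$ gives $\mathbb E\sup_{t\le d}(G(t)-t)^2=O(d/s)$ for $d\le\frac12$. The increments of $G$ are stationary, and a longer interval can be split in two. Hence

$$\mathbb E\sup_{|x-x_*|\le d}Z(x)^2=O(d/s).$$

Let $d_0=s^{-1/3}$. The range $|x-x_*|\le d_0$ contributes $O(\sqrt{d_0/s})=O(s^{-2/3})$ to $f(v)$. For $d=2^id_0$, the inequality $(y-\beta)_+\le y^2/(4\beta)$ shows that the range $d<|x-x_*|\le2d$ contributes $O(1/(sd))$. Summing over $i\ge0$ gives $f(v)=O(s^{-2/3})$, uniformly in $v$.

**Step 4: the lower bound.** Fix $v$ with $x_*\in[\frac14,\frac34]$, and compare only $x_*$ and $x_*+d_0$. By the central limit theorem, $s^{2/3}Z(x_*+d_0)$ converges to a centered normal variable with standard deviation $x_*\theta'(x_*)>0$. Meanwhile $s^{2/3}(R(x_*)-R(x_*+d_0))$ stays bounded. Hence $\liminf_s s^{2/3}f(v)>0$.

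Fatou's lemma gives $\int f\,d\omega=\Omega(s^{-2/3})$. Substituting both bounds into the formula of Step 1 completes the proof. ∎
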